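# A Short Proof of Price Convergence in Binary Markets with an Automated Market Maker

Claude

*Autonomous unpublished manuscript*

**Abstract** Sethi and Vaughan (2016) proved that the price of a binary security converges when finitely many myopic, risk-averse traders with finite budgets trade repeatedly with an automated market maker. We give a short, self-contained proof. It compares the costs of two equal blocks of securities and then applies the pigeonhole principle. The cost function is assumed to be continuously differentiable, nondecreasing and convex, with bounded loss. Utility functions need only be concave and strictly increasing, and the order of trade is unrestricted. If utilities are also differentiable and strictly concave, with infinite marginal utility at zero wealth, and no trader is certain of the outcome, then portfolios converge as well.

**Keywords** Prediction markets · Automated market makers · Price convergence

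## 1 Introduction

A prediction market is useful to its designer because its price can be read as a forecast. In many such markets the price is set by an automated market maker, which accepts every order and raises its quote as its sales accumulate (Hanson 2003; Abernethy et al. 2013). When traders hold different beliefs and may return as often as they like, each can undo the price changes made by the others. Before interpreting the price, one would like to know that it settles down.

Sethi and Vaughan (2016, Theorem 1) showed that it does, in a market for one binary security with finitely many myopic, risk-averse traders who have finite budgets. Their proof uses six lemmas and a proposition. It confines prices to an interval, writes each price as a weighted average of two earlier ones, and bounds the weights by a compactness argument. It then carries an estimate backwards through a window of fixed length in which every trader appears.

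In this paper we derive the theorem from a single observation. A trader who pushes the price up pays more for the last units of the order than for the first. Since she was willing to pay for the last units, she would gain by buying the same quantity at any market state where it is cheaper. This has two consequences. First, the price can jump upward across a given interval only finitely often, because each jump yields a fixed gain and utility is bounded. Second, a returning trader never pushes the price above both the level at which she finds it and the level at which she left it, because she would then have bought more on her previous visit. From any date onward, therefore, each of the $n$ traders can set a new high at most once. A price that failed to converge would force them to set $n+1$.

The argument uses no first-order conditions and extracts no convergent subsequences. It needs to consider only purchases, and only the trader who is currently active. It also requires less than the original proof: utilities may be any concave, strictly increasing functions, and traders may arrive in any order.

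Two strands of earlier work are relevant. The first concerns convergence in markets of this kind. The closest result after that of Sethi and Vaughan is due to Gao et al. (2025, Theorem 3.2), who allow any finite number of outcomes. They show that the entire allocation of wealth converges to a Pareto optimum, provided that every trader returns infinitely often and utilities are strictly concave except possibly in the riskless direction. Price convergence is then a consequence. We treat only two outcomes, but reach the price directly, without establishing the convergence or optimality of the allocation. Indeed, under our assumptions the allocation need not converge. Huang et al. (2026, Theorem 5) prove convergence for two traders who alternate in trading with a constant-function market maker, using nested bounds on successive prices.

The second strand concerns decentralized exchange and averaging. The use of rising, bounded utilities to control a trading process goes back at least to Uzawa (1962) and Feldman (1973), and Deride et al. (2023) base a convergence proof on lower bounds for the gains from individual trades. Our counting step is in the spirit of results on reciprocal averaging, which converges without any bound on the time between interactions (Lorenz 2005; Moreau 2005). The second consequence noted above is a one-sided form of Lemma 3 of Sethi and Vaughan, which we prove afresh. Our contribution is to obtain both consequences from one comparison of costs, and to show that together they suffice.

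## 2 The Model

The setting is that of Sethi and Vaughan (2016), with weaker assumptions. A security pays $\omega\in\{0,1\}$ once trading is over. Trader $i\in\{1,\dots,n\}$ assigns probability $p_i\in[0,1]$ to the outcome $\omega=1$, and $E_i$ denotes expectation under this belief. At the end of period $t$ she holds cash $y_{i,t}$ and $z_{i,t}$ units of the security, so her wealth as a function of the outcome is

$$w_{i,t}=y_{i,t}+\omega z_{i,t}.$$

Initially $y_{i,0}=y_i>0$ and $z_{i,0}=0$.

The market state $q_t=\sum_i z_{i,t}$ is the net quantity sold by the market maker. In each period $t\ge1$, one trader $k(t)$ buys a quantity $r_t\in\mathbb R$, negative for a sale, and pays $C(q_{t-1}+r_t)-C(q_{t-1})$. All other portfolios are unchanged. The sequence $k(1),k(2),\dots$ is arbitrary. The price at state $q$ is $C'(q)$, and we write $\pi_t=C'(q_t)$. Note that two consecutive orders cost the same as a single order for their sum.

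**Assumption 1** Only trades that leave the trader with nonnegative wealth under both outcomes are feasible.

**Assumption 2** The cost function $C:\mathbb R\to\mathbb R$ is continuously differentiable, nondecreasing and convex. There is a constant $L$ such that the market maker's loss satisfies $\omega q-C(q)+C(0)\le L$ for all $q$ and both outcomes $\omega$.

**Assumption 3** Each trader has a utility function $u_i$ that is concave and strictly increasing on $(0,\infty)$, with $u_i(0)=\lim_{w\downarrow0}u_i(w)$. In period $t$, trader $i=k(t)$ chooses a feasible trade that maximizes

$$U_{i,t}=E_i\,u_i(w_{i,t}).$$

Ties may be broken in any way. We allow $u_i(0)=-\infty$, as with log utility, and omit outcomes of probability zero from expectations. A maximizer exists because bounded loss makes the set of feasible trades compact.

Sethi and Vaughan assume in addition that utility is smooth and strictly concave, that marginal utility is infinite at zero, and that for some fixed $m$ every trader appears in every $m$ consecutive periods. Their model is thus a special case of the one above.

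## 3 Examples

The idea of the proof can be seen in a single transaction.

**Example 1** Let $C(q)=\log(1+e^q)$, and suppose that a trader chooses to move the price from $1/2$ to $4/5$. She buys $\log4$ units. The first half of the order costs $\log(3/2)\approx0.405$, and the second half costs $\log(5/3)\approx0.511$.

She was willing to pay $0.511$ for the second half when she already held the first. Since her utility is concave, she would be willing to pay that much for the same quantity starting from her original portfolio. At any market state with a price of at most $1/2$, this quantity costs no more than $0.405$. At every such state she therefore has a strictly profitable purchase, with a margin of at least $\log(10/9)$ in cash.

The next example shows why Theorem 1 below cannot be obtained by first proving that portfolios converge.

**Example 2** Let $n=1$, $u_1(w)=w$, $p_1=1/2$ and $y_1=1$. Take any $C$ satisfying Assumption 2 with $C'=1/2$ on $[0,1]$. Every market state in this interval is optimal for the trader, who may therefore alternate forever between $q=0$ and $q=1$. The price is constant, but her portfolio has no limit.

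## 4 Wealth and Price Bounds

Two elementary facts are needed. Traders as a group cannot win more than the market maker can lose, and no trader pays more for a unit of the security than it can ever be worth. Let $W=L+\sum_i y_i$. Assumptions 1–3 are in force from here on, and all proofs are given in the Appendix.

**Lemma 1**

1. *For all $i$ and $t$, we have $0\le w_{i,t}\le W$. The sequence $\{U_{i,t}\}$ is nondecreasing in $t$ and lies in $[u_i(y_i),u_i(W)]$.*
2. *If $r_t>0$, then $\pi_t\le1$. Hence $0\le\pi_t\le\max\{1,\pi_0\}$ for all $t$.*

## 5 Convergence

Given prices $\alpha<\beta$, say that period $t$ *jumps* $[\alpha,\beta]$ if $\pi_{t-1}\le\alpha$ and $\pi_t\ge\beta$. The following result is the general form of Example 1.

**Lemma 2** *For any $\alpha<\beta$ there exists $\gamma>0$ with the following property. Suppose that period $t$ jumps $[\alpha,\beta]$, and let $q$ be any market state with $C'(q)\le\alpha$. Then trader $k(t)$, holding the portfolio with which she enters period $t$, has a feasible purchase at state $q$ that raises her expected utility by at least $\gamma$.*

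We apply this at two market states. At the state where the trader finds the market, it shows that each interval is jumped only finitely often. This prevents persistent large swings. At the state where she last left the market, it shows that she cannot set a new high on a return visit. This prevents the price from drifting up and down in small steps. Together these give the main result.

**Theorem 1** *Under Assumptions 1–3, the price sequence $\{\pi_t\}$ converges, for every order of trade.*

## 6 Limiting Portfolios

Example 2 shows that convergence of portfolios requires more than Assumptions 1–3. It holds for the preferences considered by Sethi and Vaughan, provided that no trader is certain of the outcome. A limiting price and a limiting level of utility then leave room for only one portfolio. The following result is not used in the proof of Theorem 1.

**Proposition 1** *Suppose in addition that, for every $i$, we have $0<p_i<1$ and $u_i$ is differentiable and strictly concave on $(0,\infty)$, with $\lim_{w\downarrow0}u_i'(w)=\infty$. Then every portfolio $(y_{i,t},z_{i,t})$ converges, and so does $q_t$.*

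## 7 Conclusions

In a binary market with finitely many myopic traders, price convergence rests on two facts: a jump across a given interval brings a fixed gain, and a new high requires a new trader. Both follow from the convexity of costs, the concavity of utility and the optimality of trades. Neither depends on strict risk aversion or on regular participation.

The argument gives no rate of convergence and does not identify the limit. It also relies on prices being ordered along a line, so it does not apply as it stands to markets with three or more outcomes. For those markets one has the theorem of Gao et al. (2025), under its stronger conditions on preferences and participation.

## Appendix

*Proof of Lemma 1* Total wealth is $\sum_i y_i+\omega q_t-C(q_t)+C(0)\le W$, and each trader's wealth is nonnegative. Expected utility never falls, since $r_t=0$ is always feasible. This proves the first part.

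If $r_t>0$ and $\pi_t>1$, a slightly smaller purchase would leave the trader richer under both outcomes, contrary to optimality. The bound on prices follows because $C'\ge0$ and only a purchase can raise the price. □

*Proof of Lemma 2* We may assume that some period jumps $[\alpha,\beta]$. Let $a$ be the largest state with $C'(a)\le\alpha$, let $b>a$ be the smallest state with $C'(b)\ge\beta$, and put $h=(b-a)/2$. Since $C$ is convex and is not affine on $[a,b]$,

$$d=\big[C(b)-C(b-h)\big]-\big[C(a+h)-C(a)\big]>0.$$

Set $\gamma=\min_i\,[u_i(W+d)-u_i(W)]>0$.

Take $t$ and $q$ as in the statement, and let $i=k(t)$. Then $q\le a$, $q_{t-1}\le a$ and $q_t\ge b$, so $r_t>h$. Let $c=C(q_t)-C(q_t-h)$ be the cost of the last $h$ units that she buys. By convexity,

$$C(q+h)-C(q)\le C(a+h)-C(a)=C(b)-C(b-h)-d\le c-d. \tag{1}$$

Let $w$, $w'$ and $w''$ be her wealth after buying $0$, $r_t-h$ and $r_t$ units in period $t$. By Lemma 1, all prices along this purchase lie in $[0,1]$, so under each outcome her wealth is monotone in the quantity bought. Hence $w'$ lies between $w$ and $w''$, and so does

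$$v=w+w''-w'=w+\omega h-c.$$

In particular, $w'$ and $v$ lie in $[0,W]$. Since $v+w'=w+w''$, concavity gives

$$u_i(v)+u_i(w')\ge u_i(w)+u_i(w'').$$

Her trade was optimal, so $E_iu_i(w')\le E_iu_i(w'')$, and the latter is finite. Taking expectations therefore yields $E_iu_i(v)\ge E_iu_i(w)$.

By (1), buying $h$ units at state $q$ leaves her with wealth at least $v+d$, so this purchase is feasible. Since $v\le W$, concavity gives

$$E_iu_i(v+d)\ge E_iu_i(v)+\gamma\ge E_iu_i(w)+\gamma. \qquad\square$$

*Proof of Theorem 1* Prices are bounded by Lemma 1. If they do not converge, we can choose levels

$$\liminf\pi_t<\alpha_0<\alpha_1<\dots<\alpha_n<\limsup\pi_t.$$

By Lemma 2 with $q=q_{t-1}$, each jump of $[\alpha_{j-1},\alpha_j]$ raises the active trader's expected utility by at least a fixed positive amount. Expected utilities are nondecreasing and bounded, so these $n$ intervals are jumped only finitely often. Choose $T$ later than all such jumps, with $\pi_T\le\alpha_0$.

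For $j=0,\dots,n$, let $t_j$ be the first period after $T$ in which the price exceeds $\alpha_j$. Then $t_0<t_1<\dots<t_n$, since a period equal to both $t_{j-1}$ and $t_j$ would jump $[\alpha_{j-1},\alpha_j]$. There are only $n$ traders, so one of them is active in two of these periods.

Let $t=t_j$ be the later of the two, and let $s$ be her last visit before $t$. Then $T<s<t$, so both $\pi_s$ and $\pi_{t-1}$ are at most $\alpha_j<\pi_t$. She enters period $t$ with the portfolio she held at the end of period $s$. By Lemma 2, applied to $[\alpha_j,\pi_t]$ with $q=q_s$, she could have raised her expected utility by adding a further purchase to her order in period $s$. This contradicts the optimality of that order. □

*Proof of Proposition 1* It suffices to consider a trader who appears infinitely often. Drop her index, and write $x=y+z$ and $y$ for her wealth under outcomes $1$ and $0$. The derivative of her expected utility with respect to the quantity bought is

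$$p(1-C')u'(x)-(1-p)C'u'(y). \tag{2}$$

Suppose that she begins a visit with $x,y>0$, as she does initially. By Lemma 1, $y$ can reach zero only through a purchase that ends at a positive price and does not lower $x$. Then (2) tends to $-\infty$ at the end of the order, and buying slightly less is better. Likewise, $x$ can reach zero only through a sale that ends at a price below one and does not lower $y$. Then (2) tends to $+\infty$, and selling slightly less is better.

So $x$ and $y$ stay positive, and (2) vanishes at the end of each visit. That is, whenever she is active,

$$\pi_t=\psi(x_t,y_t),\qquad\text{where}\quad\psi(x,y)=\frac{pu'(x)}{pu'(x)+(1-p)u'(y)}.$$

The function $\psi$ extends continuously to $\mathbb R_+^2\setminus\{(0,0)\}$, with $\psi(0,y)=1$ and $\psi(x,0)=0$. By strict concavity,

$$\psi(x,y)>\psi(x',y')\quad\text{whenever } x<x' \text{ and } y>y'. \tag{3}$$

By Lemma 1, her expected utility has a finite limit $\bar U>u(0)$. Every cluster point of $(x_t,y_t)$ along her visits has expected utility $\bar U$, and so is not the origin. By Theorem 1, $\psi$ takes the value $\lim\pi_t$ at each such point. But two distinct points with the same finite expected utility can be labeled so that $x<x'$ and $y>y'$, and then (3) gives them different values of $\psi$.

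This bounded sequence thus has only one cluster point. Since her portfolio is constant between visits, it converges. So does $q_t=\sum_i z_{i,t}$. □
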